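# Beyond the Ziv-Zakai Bound: The MMSE Exponent Is 5/6 for Three or More Coherent Sources with Known Generic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Ziv-Zakai bound (ZZB) has been proposed as a globally tight benchmark for direction-of-arrival (DOA) estimation of multiple, possibly coherent, sources. In this paper, we limit how far this bound can be improved and find the true exponent of the minimum mean square error (MMSE). We consider $K\ge3$ fully coherent Gaussian sources with known coefficients and known signal-to-noise ratio (SNR) $\eta$. The DOAs are independent and uniform on a sector that excludes endfire, and the array is a half-wavelength uniform linear array with at least $2K$ sensors. With $T$ snapshots, put $N=T\eta^2/(1+\eta)$. For coefficients in general position and $T\ge2$, the binary vector ZZB is $O(N^{-1}\log N)$, even with exact error probabilities, valley filling and the ordered prior. For the same coefficients, the MMSE is at least of order $N^{-5/6}$. Our main result is that, for every fixed $K\ge3$ and almost every coefficient vector, this lower bound is attained up to a power of $\log N$. A logarithmic factor is necessary when $K\ge4$.

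## I. Introduction

Direction-of-arrival (DOA) estimators are judged against lower bounds on the mean square error (MSE), because the minimum MSE (MMSE) is rarely available. The Cramér-Rao bound (CRB) accounts for small errors only. The Ziv-Zakai bound (ZZB) [1] also accounts for large errors, by relating estimation to binary detection.

The ZZB was extended to vector parameters in [2] and evaluated for one source in [3]. Zhang, Shi and Gu [4] gave a closed-form version for several sources with independent uniform DOAs. It includes the coherent coefficients and the sorting of the estimates, and it reduces to the CRB at high signal-to-noise ratio (SNR). The effect of closely located sources was left for future work. A related benchmark with unknown amplitudes appears in [5]. When a parameter is observed directly in Gaussian noise, the ZZB is known to be tight at low noise [6].

Closely spaced sources have been studied through the CRB [7] and through worst-case errors, with unknown amplitudes [8] or equal known weights [9]. The closest work is that of Wen, Lu, Jiang and Chui [10]. They find the order of the MMSE for one cluster with comparable gaps and unknown coefficients with random phases. In all these results, the exponents deteriorate as the number of sources grows. To our knowledge, the MMSE rate for the coherent model and prior of [4] has not been determined. There are three difficulties:

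- The prior imposes no separation, so clusters of every size occur at many scales.
- Known coefficients rule out the linear (Prony) elimination that is available for unknown amplitudes.
- The dominant error is a jump to a second configuration, which local analysis does not detect.

We treat $K\ge3$ fully coherent sources with known coefficients, under the assumptions of Section II. In terms of the effective sample size $N$ defined there, we prove that for almost every coefficient vector and $T\ge2$,

$$\mathrm{ZZB}=O(N^{-1}\log N),\qquad \mathrm{MMSE}=N^{-5/6+o(1)}.$$

Thus no sharper evaluation of the ZZB used in [4] can make it tight in this model. The exponent $5/6$ is caused by three nearly colliding sources. Most of the work is to show that no larger cluster produces a worse exponent.

Table I lists the notation. Sections II and III introduce the model and the ZZB. Section IV derives the main results, Section V examines the role of the coefficients, and Section VI concludes.

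**Table I. List of notations**

| Notation | Description |
|---|---|
| $X\lesssim Y$ | $X\le CY$, with $C$ depending only on $K,M,\Theta,\beta$ |
| $X\asymp Y$ | $X\lesssim Y\lesssim X$ |
| $C_K$ | A constant depending only on $K$, which may change between lines |
| $X\lessapprox Y$ | $X\lesssim(\log(1/\varepsilon))^{C_K}Y$ |
| $u^{\uparrow}$ | The vector $u$ sorted in ascending order |
| $\Delta(z)$ | The Vandermonde product $\prod_{i<l}(z_l-z_i)$ |

## II. Signal Model and MMSE

A uniform linear array with $M$ sensors receives $K$ coherent sources,

$$\mathbf x(t)=\mathbf b(\theta)s(t)+\mathbf n(t),\qquad \mathbf b(\theta)=\sum_{k=1}^K\beta_k\mathbf a(\theta_k),\qquad t=1,\dots,T,\tag{1}$$

where $\mathbf a(\vartheta)=(e^{-\mathrm j\pi m\sin\vartheta})_{m=0}^{M-1}$. This is the fully coherent case of the model in [4].

**Assumption 1.** The variables $s(t)\sim\mathcal{CN}(0,\eta)$, $\mathbf n(t)\sim\mathcal{CN}(0,I)$ and $\theta$ are all independent.

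**Assumption 2.** The DOAs are independent and uniform on a compact interval $\Theta\subset(-\pi/2,\pi/2)$.

**Assumption 3.** We have $M\ge2K$ and $b_0:=\sum_k\beta_k\ne0$. Both $\eta$ and $\beta$ are known, as in the detection problems of [4].

We say that $\beta$ is *in general position* if $0,\beta_1,\dots,\beta_K$ are distinct and no two of the segments joining these points are parallel. This holds for Lebesgue almost every $\beta\in\mathbb C^K$. Rescaling $\beta$ only rescales $\eta$, so our almost-everywhere statements also hold under the normalization $\beta_1=1$. Define

$$N=\frac{T\eta^2}{1+\eta},\qquad \mathrm{MMSE}=\inf_{\hat\theta}\frac1K\,\mathbb E\|\hat\theta^{\uparrow}-\theta^{\uparrow}\|^2,\qquad \mu(u)=\Big(\sum_k\beta_ku_k^i\Big)_{i=1}^{2K}.$$

The limit $N\to\infty$ covers both high SNR and many snapshots. Let $P_u$ be the law of the data $X$ given $\theta=u$.

**Lemma 1.** Let $u,v\in\Theta^K$.

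(a) $\mathrm{KL}(P_u\|P_v)\lesssim N\|\mathbf b(u)-\mathbf b(v)\|^2$.

(b) There are statistics $Y$ and $\hat{\mathbf b}$, with $TY\sim\mathrm{Gamma}(T,1)$ independent of $\theta$, such that given $(\theta,Y)$ the error $\hat{\mathbf b}-\mathbf b(\theta)$ is centered Gaussian with covariance $\lesssim(NY)^{-1}I$.

(c) $\|\mu(u)-\mu(v)\|\lesssim\|\mathbf b(u)-\mathbf b(v)\|$.

*Proof.* The first sensor receives $x_0(t)\sim\mathcal{CN}(0,r)$ with $r=1+\eta|b_0|^2$, whatever $\theta$ is. Let $\mathbf b'$ be $\mathbf b$ without its first entry. Given $x_0(t)$, the other sensors are Gaussian with mean $(\eta\bar b_0/r)x_0(t)\mathbf b'$ and covariance $I+(\eta/r)\mathbf b'\mathbf b'^{\mathrm H}\asymp I$. The Gaussian divergence formula gives (a). Least-squares regression on $x_0$ gives (b), with $Y=\sum_t|x_0(t)|^2/(Tr)$.

For (c), $\vartheta^i$ is a holomorphic function of $e^{-\mathrm j\pi\sin\vartheta}$ near the compact arc corresponding to $\Theta$. Interpolate it at the $2K$ nodes given by $u$ and $v$, using a polynomial of degree at most $2K-1\le M-1$. By Hermite's contour formula, the coefficients are bounded uniformly in the nodes. Hence each entry of $\mu(u)-\mu(v)$ is a bounded linear combination of the entries of $\mathbf b(u)-\mathbf b(v)$. ∎

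**Lemma 2.** Let $K\ge3$, and let $\beta$ range over a compact set of vectors in general position. There is $\kappa\in(0,1]$ with the following property. If $s\in\mathbb R^K$ and $|\sum_k\beta_ks_k|\le\kappa\|s\|_\infty$, then at least three entries satisfy $|s_k|\ge\kappa\|s\|_\infty$.

*Proof.* Relabel so that $|s_1|\ge|s_2|\ge\cdots$. Since $\beta_1/\beta_2\notin\mathbb R$, we have $|s_1|\lesssim|\beta_1s_1+\beta_2s_2|\lesssim\kappa|s_1|+|s_3|$. Take $\kappa$ small. ∎

## III. ZZB Preliminaries

Let $\varphi$ be either $\theta$, as in [4], or $\theta^{\uparrow}$, so that sorting is built into the prior. Let $f(\varphi,X)$ be its joint density with the data, and put

$$\Psi(\delta)=\frac12\iint\min\{f(\varphi,X),f(\varphi+\delta,X)\}\,d\varphi\,dX.$$

For a unit vector $w$, the binary vector ZZB [2], with exact error probabilities, is

$$\mathbb E|w^{\mathrm T}(\hat\varphi-\varphi)|^2\ge\int_0^\infty h\sup_{w^{\mathrm T}\delta=h}\Psi(\delta)\,dh.\tag{2}$$

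The formula of [4] is obtained from (2) by approximations. For every $w$, with or without valley filling, the right side of (2) is at most

$$\mathrm{ZZB}^*=\int_0^\infty h\sup_{\|\delta\|\ge h}\Psi(\delta)\,dh.$$

## IV. Derivation of the MMSE Exponent

Throughout this section, Assumptions 1–3 hold, $K\ge3$, and $N$ exceeds a constant depending on $K,M,\Theta,\beta$.

### A. A Ceiling on the ZZB

**Theorem 1.** If $\beta$ is in general position and $T\ge2$, then $\mathrm{ZZB}^*\lesssim N^{-1}\log N$ for both choices of $\varphi$.

*Proof.* Test $u$ against $v$ by choosing the response closer to $\hat{\mathbf b}$. By Lemma 1,

$$\int\min(dP_u,dP_v)\le2\Pr\{\xi\ge\|\mu(u)-\mu(v)\|\},$$

where $\xi=C\|\mathbf g\|/\sqrt{NY}$ and $\mathbf g$ is an independent standard Gaussian vector. Since $T\ge2$, we have $\mathbb E\xi^2\lesssim1/N$.

In the sorted case, $f$ is a sum over labelings, and the minimum of two sums is at most the sum of the pairwise minima. So in both cases we need only consider pairs

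$$v_k=u_{\pi(k)}+\delta'_k,$$

where $\pi$ is a fixed permutation and $\delta'$ is a fixed rearrangement of $\delta$. Sorting is a contraction, so we may also require $\|u-v\|_\infty\ge h:=\|\delta\|_\infty$.

We claim that the set of such $u$ with $\|\mu(u)-\mu(v)\|\le\xi$ has volume $\lesssim\xi^2/h^2$. We may assume $\xi\le\kappa h$. By Lemma 2, three indices then satisfy $|v_k-u_k|\ge\kappa h$.

- If $\pi$ is the identity, the second moments differ by $2\sum_k\beta_k\delta'_ku_k$ plus a constant. This confines two of the three coordinates to an area $\lesssim\xi^2/h^2$.
- If $\pi$ is a transposition, say of 1 and 2, the first moment confines $u_1-u_2$ to a length $\lesssim\xi$. Some $k\ge3$ has $|\delta'_k|\ge\kappa h$, and the second moment confines $u_k$ to a length $\lesssim\xi/h$.
- Otherwise, the first moments differ by $\sum_k(\beta_{\pi^{-1}(k)}-\beta_k)u_k$ plus a constant. Two of these coefficients are linearly independent over $\mathbb R$, so the volume is $\lesssim\xi^2$.

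Averaging over $\xi$ gives $\Psi(\delta)\lesssim\min\{1,(N\|\delta\|^2)^{-1}\}$. Since $\Psi$ has bounded support, the theorem follows. ∎

### B. A Lower Bound Beyond the ZZB

*Example 1.* Take $\beta=(1,\mathrm j,-2-3\mathrm j)$ and $\nu=(2,3,1)$, so that $\sum_k\beta_k\nu_k=0$. The DOA vectors $x\mathbf 1\pm t\nu$ have responses that differ by $O(t^3)$, while their sorted entries differ by $4t$. The shift between them varies with the configuration. The bound (2) uses a single shift at each $h$, so it captures only a small part of these ambiguities.

**Theorem 2.** If $\beta$ is in general position, then $\mathrm{MMSE}\gtrsim N^{-5/6}$. If $K\ge4$, then $\mathrm{MMSE}\gtrsim N^{-5/6}\log N$ for almost every $\beta$.

*Proof.* We average two-point bounds over pairs with matching moments. Such averaging is used in [10], and Ziv-Zakai-type bounds with nonconstant shifts appear in [11].

Let $u^\pm=m\pm s$ be polynomial maps of bounded degree from a set $\Omega\subset\mathbb R^K$ into $\Theta^K$, with Jacobians of modulus at least $J>0$. Put $\lambda=N^{-1/6}$, and suppose that $\|\mathbf b(u^+)-\mathbf b(u^-)\|\lesssim\lambda^3$. By Lemma 1(a) and the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$, the risks at $u^+$ and $u^-$ sum to $\gtrsim\|(u^+)^\uparrow-(u^-)^\uparrow\|^2$. The maps have bounded multiplicity by Bézout's theorem. Hence

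$$\mathrm{MMSE}\gtrsim\int_\Omega J\,\|(u^+)^\uparrow-(u^-)^\uparrow\|^2.\tag{3}$$

If $\sum_k\beta_ks_k=0$, Taylor expansion gives, for any $x\in\Theta$,

$$\|\mathbf b(u^+)-\mathbf b(u^-)\|\lesssim\Big|\sum_k\beta_ks_k(m_k-x)\Big|+\sum_k|s_k|\,|m_k-x|^2+\|s\|^3.\tag{4}$$

Below, $x$ ranges over a compact interval inside the left half of $\Theta$, and $t\in[\lambda,2\lambda]$. The sources that are not mentioned have $s_k=0$ and range over the right third of $\Theta$.

*Three sources.* Relabel so that $\beta_1+\beta_2+\beta_3\ne0$. This is possible because $b_0\ne0$ and the $\beta_k$ are distinct. Choose a nonzero $\nu\in\mathbb R^3$ with $\sum\beta_k\nu_k=0$. Its entries are nonzero, and it is not parallel to $\mathbf 1$. Complete $\mathbf 1,\nu$ to a basis with a vector $e$, and set

$$m=x\mathbf 1+we,\qquad s=t\nu,\qquad |w|\le\lambda^2.$$

Then (4) is $\lesssim\lambda^3$ and $J\asymp1$. The second smallest entry of $u^\pm$ is

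$$x\pm t\operatorname{median}(\nu)+o(\lambda),\tag{5}$$

and the median is nonzero. So (3) gives $\mathrm{MMSE}\gtrsim\lambda\cdot\lambda^2\cdot\lambda^2=N^{-5/6}$.

*Four sources.* Put $\nu_4=0$ and $f=(0,0,0,1)$. Choose $\nu',e\in\mathbb R^4$ with

$$\nu'_4=1,\quad\sum\beta_k\nu'_k=0,\qquad e_4=0,\quad\sum\beta_k\nu_ke_k=-\beta_4.$$

For $\lambda^{2/3}\le D\le\lambda^{1/3}$ and $0\le\rho\le\lambda^2/D^2$, set

$$m=x\mathbf 1+D(f+\rho e),\qquad s=t(\nu+\rho\nu').$$

Then (4) is $\lesssim t\rho^2D+t\rho D^2+\lambda^3\lesssim\lambda^3$, and (5) still holds. The Jacobians in $(x,D,t,\rho)$ have modulus $D(|\det[\mathbf 1,f,\nu,e]|+o(1))$. This determinant can vanish only if $\beta_4$ is a real multiple of $\sum\beta_k\nu_k^2$, which happens on a null set. Now (3) gives

$$\mathrm{MMSE}\gtrsim\lambda^3\int_{\lambda^{2/3}}^{\lambda^{1/3}}D\,\frac{\lambda^2}{D^2}\,dD\asymp N^{-5/6}\log N.\qquad∎$$

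### C. The Matching Upper Bound

**Theorem 3.** For almost every $\beta$ and all $T\ge1$,

$$\mathrm{MMSE}\le\frac1K\,\mathbb E\|\theta-\mathbb E[\theta\mid X]\|^2\lesssim N^{-5/6}(\log N)^{C_K}.$$

The first inequality holds because sorting is a contraction. For the second, we give each configuration a cost that measures the density of distinguishable configurations near it. We then count only confusions with a cheaper configuration, in the spirit of minimum complexity estimation [12].

Fix a compact set $\mathcal K$ of vectors in general position, with $\kappa$ as in Lemma 2. Let $\varepsilon$ be a small power of two, let $\varepsilon\le h\le2$, and let $A$ be a set of three indices. For $v\in\mathbb R^K$ and $t\in(0,1]^K$, define

$$\Delta_t(v_S)=\prod_{k<l,\ k,l\in S}(|v_k-v_l|+t_k+t_l),$$

$$C(v,t)=\sum_{S_1\cap S_2=\emptyset}\frac{\Delta_t(v_{S_1})\,\Delta_t(v_{S_2})}{\varepsilon^{|S_1|+|S_2|}\prod_{k\notin S_1\cup S_2}t_k}.\tag{6}$$

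Call $t$ *admissible* if $t_k=\kappa h/2$ for $k\in A$ and every other $t_k$ is a power of two in $[\varepsilon,1]$. The cost $c(v)$ is the minimum of $C(v,t)$ over admissible $t$.

Let $\mathcal B_{h,A}$ be the set of $(u,\beta)\in\Theta^K\times\mathcal K$ for which some $v\in\Theta^K$ satisfies $\|\mu(u)-\mu(v)\|\le\varepsilon$ and

$$\kappa h\le|u_k-v_k|\le2h\quad(k\in A),\qquad c(v)\le c(u).\tag{7}$$

**Proposition 1.** With a constant depending on $\mathcal K$, $\operatorname{vol}(\mathcal B_{h,A})\lessapprox\varepsilon^{5/3}h^{-2}$.

*Proof.* Let $n=2K-1$, and let $z_1,\dots,z_n$ be independent and uniform in a sufficiently large fixed disc $\mathbb D\subset\mathbb C$. Put

$$p(x)=\prod_i(x-z_i),\qquad\chi(u,v)=\mathbb 1\Big\{\Big|\int_u^vp\Big|\le\varepsilon\Big\},$$

$$d_i(x)=h+|x-z_i|,\qquad\tau(x)=\min\Big\{1,\frac{\varepsilon}{h\prod_id_i(x)}\Big\}.$$

For $x$ in the grid $h\mathbb Z\cap[-5,5]$, define

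$$G(x)=\frac1{h^2\tau(x)}\iint_{|u-x|\le h,\ \kappa h/2\le|u-v|\le3h}\chi(u,v)\,du\,dv,\qquad\gamma_i=\sum_x\frac{h\,G(x)}{d_i(x)}.$$

Appendix A removes all but three sources and shows that

$$\operatorname{vol}(\mathcal B_{h,A})\lessapprox\max_i\mathbb E[\gamma_1\gamma_2\gamma_i].\tag{8}$$

Appendix B shows that, for every $i$,

$$\mathbb E[\gamma_1\gamma_2\gamma_i]\lessapprox\varepsilon^{5/3}h^{-2}.\tag{9}$$

Together these prove the proposition. ∎

*Proof of Theorem 3.* Let

$$r_\beta(\varepsilon)=\sum_{h,A}h^2\operatorname{vol}\{u:(u,\beta)\in\mathcal B_{h,A}\},$$

where $h$ runs over the powers of two in $[\varepsilon/\kappa,2]$. By Proposition 1, the series $\sum_l2^{5l/3}l^{-C_K}r_\beta(2^{-l})$ is integrable over $\mathcal K$ when $C_K$ is large. So for almost every $\beta\in\mathcal K$, we have $r_\beta(\varepsilon)\lessapprox\varepsilon^{5/3}$ for all small powers of two $\varepsilon$. Countably many sets $\mathcal K$ cover almost every $\beta$.

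Suppose that $\|\mu(u)-\mu(v)\|\le\varepsilon$ and $h\le\|u-v\|_\infty<2h$, with $h\ge\varepsilon/\kappa$. Lemma 2 supplies a set $A$ satisfying the first condition in (7). One of $c(u),c(v)$ is the larger, so $(u,\beta)$ or $(v,\beta)$ belongs to $\mathcal B_{h,A}$.

Now let $\theta'$ be a second, conditionally independent draw from the posterior. Given $Y$, both $\theta$ and $\theta'$ have the prior law. Therefore

$$\mathbb E[\|\theta-\theta'\|^2\mid Y]\lesssim\varepsilon^2+r_\beta(\varepsilon)+\Pr\{\|\mu(\theta)-\mu(\theta')\|>\varepsilon\mid Y\}.$$

Put $\sigma=(NY)^{-1/2}$. For small $\sigma$, choose $\varepsilon\asymp\sigma\sqrt{\log(1/\sigma)}$ with a large constant. Since $(\theta',X)$ has the same law as $(\theta,X)$, Lemma 1(b) and (c) make the last probability $\lesssim\sigma^2$. The conditional expectation is then $\lesssim\sigma^{5/3}\log^{C_K}(2+1/\sigma)$. This bound is trivial when $\sigma$ is not small.

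Finally, $\mathbb E[Y^{-5/6}\log^{C_K}(2+Y)]$ is bounded uniformly in $T\ge1$, and $\mathbb E\|\theta-\theta'\|^2=2\,\mathbb E\|\theta-\mathbb E[\theta\mid X]\|^2$. ∎

## V. Effect of the Coherent Coefficients

*Aligned phases.* Some condition on $\beta$ is necessary in Theorem 3. Suppose that $\beta_1/\beta_2\in\mathbb R\setminus\{0,\pm1\}$. Take a nonzero $\nu\in\mathbb R^2$ with $\beta_1\nu_1+\beta_2\nu_2=0$, and use $u^\pm=x\mathbf 1\pm t\nu$ in (3) and (4). The Jacobian is $|\nu_1-\nu_2|\ne0$, and the smallest entries differ by $t|\nu_1+\nu_2|\ne0$. Hence $\mathrm{MMSE}\gtrsim N^{-1/2}$. The moduli of the coefficients therefore do not determine even the exponent.

*Incoherent sources.* In [4], coherent sources are compared with incoherent sources of the same powers $\eta|\beta_k|^2$. Fix $\eta$ and suppose that the powers are nonzero and $|\beta_1|\ne|\beta_2|$. The preceding argument applies to the incoherent covariance $I+\eta\sum_k|\beta_k|^2\mathbf a(\theta_k)\mathbf a(\theta_k)^{\mathrm H}$, whose weights are real. It gives divergence $\lesssim Tt^6$, and so $\mathrm{MMSE}\gtrsim T^{-1/2}$. For almost every known $\beta$, coherence thus reduces the MMSE by a factor of at least $T^{1/3-o(1)}$.

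*Two sources.* If $K=2$ and $\beta_1/\beta_2\notin\mathbb R$, the first moment gives $\|u-v\|\lesssim\|\mu(u)-\mu(v)\|$. Lemma 1 then gives $\mathrm{MMSE}\lesssim1/N$ for $T\ge2$. So the condition $K\ge3$ in Theorem 2 is necessary.

## VI. Conclusions

Under Assumptions 1–3, the MMSE of $K\ge3$ coherent sources is $N^{-5/6+o(1)}$ for almost every known coefficient vector. For coefficients in general position and $T\ge2$, the binary vector ZZB falls short by a factor of order at least $N^{1/6}/\log N$.

The gap comes from the near collisions allowed by the independent uniform prior. The simulations in [4] impose a minimum separation, so they do not conflict with these results. We have not determined the exact power of the logarithm or the exceptional set in Theorem 3, and we have not tracked the growth of the constants with $K$.

## Appendix A: Derivation of (8)

Let $U=[-3,3]$. Let $\mathcal P$ be the space of complex polynomials of degree at most $2K$ with zero constant term. Norms and determinants on $\mathcal P$ refer to the monomial basis.

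Given $w\in U^K$, lengths $t_k\le1$ and points $z_i$, we will need nodes $\omega_k$ with $|\omega_k-w_k|\le t_k$ and

$$|\omega_k-\omega_l|\asymp|w_k-w_l|+t_k+t_l\quad(k\ne l),\qquad|\omega_k-z_i|\asymp|w_k-z_i|+t_k.\tag{10}$$

To obtain them, proceed in increasing order of $t_k$. Place each $\omega_k$ at distance $\gtrsim t_k$ from the earlier nodes and from all $z_i$.

**Lemma 3.** Consider a box in $U^K$ with sides $t_k\le1$. There are $r_k\in(0,t_k]$ and a Hermitian form $Q(F)\ge\|F\|^2$ on $\mathcal P$ such that:

(a) $r_k|F'(x)|\lesssim\varepsilon Q(F)^{1/2}$ for all $x$ in the $k$th side;

(b) $\det Q\lesssim C(w,t)\prod_kr_k$ for all $w$ in the box.

*Proof.* The function $C(\cdot,t)$ varies by a bounded factor on the box, so fix $w$. Take nodes as in (10), and put

$$Q_\alpha(F)=\|F\|^2+\varepsilon^{-2}\sum_k\alpha_k|F'(\omega_k)|^2.$$

By the Cauchy-Binet formula,

$$Z(\alpha):=\det Q_\alpha=\sum_SZ_S\prod_{k\in S}\alpha_k,\qquad Z_S\asymp\varepsilon^{-2|S|}|\Delta(\omega_S)|^2.\tag{11}$$

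Indeed, every maximal minor of the functionals $F'(\omega_k)$, $k\in S$, is a bounded multiple of $\Delta(\omega_S)$, and the first minor equals $|S|!\,\Delta(\omega_S)$.

Choose $\alpha$ to minimize $Z(\alpha)^2/\prod_k\alpha_k$ subject to $0<\alpha_k\le t_k^2$. The minimum exists because $Z\ge1$. Set $Q=Q_\alpha$ and $r_k=\sqrt{\alpha_k}$.

(a) Let $Q_k$ be $Q$ without the term containing $\alpha_k$, and let $V_k(x)=\sup_F|F'(x)|^2/Q_k(F)$. Then $Z=(1+\varepsilon^{-2}\alpha_kV_k(\omega_k))\det Q_k$. Minimality forces $\alpha_kV_k(\omega_k)\le\varepsilon^2$, since otherwise decreasing $\alpha_k$ would lower the objective. Applying (11) with $x$ in place of $\omega_k$ gives

$$V_k(x)\det Q_k\asymp\sum_{S\not\ni k}Z_S\prod_{l\in S}\alpha_l|x-\omega_l|^2.$$

For $x$ in the $k$th side, (10) gives $|x-\omega_l|\lesssim|\omega_k-\omega_l|$. Hence $V_k(x)\lesssim V_k(\omega_k)$, which proves (a).

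(b) We use Gurvits's capacity argument [13]. A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. The polynomial $\det(I+\sum\alpha_kM_k)$ is stable when the $M_k$ are positive semidefinite. Stability is preserved by products, by $\partial_k+s$ for real $s$, and by fixing a variable at a real value, provided the result is nonzero [14].

Let $H$ be stable, with nonnegative coefficients, positive constant term, and degree at most two in each variable. Fix all variables but $\alpha_k$ at positive values, and write $H=H_0+H_1\alpha_k+H_2\alpha_k^2$. Its zeros are real, so $4H_0H_2\le H_1^2$. The choice $\alpha_k=\min\{t_k^2,H_0/H_1\}$ therefore gives

$$H/\alpha_k\le3(H_1+t_k^{-2}H_0)=3(\partial_k+t_k^{-2})H\big|_{\alpha_k=0}.$$

The right side is again a polynomial of the same kind. Starting from $Z^2$ and iterating, we get

$$\min_\alpha\frac{Z^2}{\prod_k\alpha_k}\le3^K\sum_{S_1\cap S_2=\emptyset}Z_{S_1}Z_{S_2}\prod_{k\notin S_1\cup S_2}t_k^{-2}\lesssim C(w,t)^2.\qquad∎$$

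**Step 1: Integration over $\beta$.** For each admissible $t$, tile $\Theta^K$ with boxes of sides $t_k$. Divide each box into cells whose sides lie in $[r_k/2,r_k]$, with $r_k$ from Lemma 3.

Fix $u$ and a cell. For $v$ in the cell, define $L:\mathcal P\to\mathbb C^K$ by $(LF)_k=(F(v_k)-F(u_k))/\varepsilon$. Suppose that some point of the cell has moments within $\varepsilon$ of $\mu(u)$. Then Lemma 3(a) gives $|\beta^{\mathrm T}LF|\lesssim Q(F)^{1/2}$ for all $F$, and this holds for every $v$ in the cell. The vectors $\beta\in\mathcal K$ with this property lie in an ellipsoid. By Sylvester's determinant identity, its volume is

$$\lesssim\frac1{\det(I+LQ^{-1}L^{\mathrm H})}=\frac{\det Q}{\det(Q+L^{\mathrm H}L)}\le H(u,v)\det Q,\tag{12}$$

where $H(u,v)=1/\det(I+L^{\mathrm H}L)$.

We need only count cells containing a point $v^0$ that satisfies (7) and has $c(v^0)=C(v^0,t)$. For such a cell, Lemma 3(b) gives $\det Q\lesssim c(v^0)\operatorname{vol}(\text{cell})$.

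For a small constant $c_0$, at least half of the cell satisfies $|v_k-v_l|\ge c_0|v^0_k-v^0_l|$ for all $k,l$. To see this, note that the inequality is automatic when $|v^0_k-v^0_l|$ exceeds four times the longer of the two sides. Otherwise it fails on a fraction at most $8c_0$. On this half, (6) gives $c(v)\gtrsim c(v^0)$.

Average (12) over that half, and sum over the cells and the $\lessapprox1$ admissible $t$. This yields

$$\operatorname{vol}(\mathcal B_{h,A})\lessapprox\iint_{\mathcal F}\min\{c(u),c(v)\}\,H(u,v)\,du\,dv,\tag{13}$$

where $\mathcal F=\{(u,v)\in U^{2K}:\kappa h/2\le|u_k-v_k|\le3h\text{ for }k\in A\}$.

**Step 2: Passing to roots.** The quantity $H(u,v)$ is proportional to the volume of $\{F:\|F\|^2+\|LF\|^2\le1\}$. The polynomial $\prod_k(x-u_k)(x-v_k)$, with its constant term removed, is monic of degree $2K$, has bounded coefficients, and lies in the kernel of $L$.

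On each slice with fixed top coefficient, add the multiple of this polynomial that makes $F'$ monic. This preserves both volume and $LF$. The roots of $F'$ then lie in a fixed disc. The map from roots to coefficients has real Jacobian $|\Delta(z)|^2$, so

$$H(u,v)\lesssim\mathbb E\Big[|\Delta(z)|^2\prod_k\chi(u_k,v_k)\Big].\tag{14}$$

**Step 3: Removing $v_k$ for $k\notin A$.** Fix $z$. Define $\rho(x)>0$ by $\rho\prod_i(|x-z_i|+\rho)=\varepsilon$. Then $\varepsilon\lesssim\rho\le1$ on $U$, and

$$\int_U\frac{\chi(u,v)}{\rho(v)}\,dv\lesssim1.\tag{15}$$

Indeed, $\{v:\chi(u,v)=1\}$ consists of boundedly many intervals. On each such interval $I$, Markov's polynomial inequality gives $\sup_I|p|\lesssim\varepsilon/|I|$. Evaluating $p$ at a point of $I$ at distance $\gtrsim|I|$ from all roots gives $\sup_I|p|\gtrsim\prod_i(|v-z_i|+|I|)$ for each $v\in I$. Hence $\rho\gtrsim|I|$ on $I$.

Insert (14) into (13). The integrand is symmetric in $u$ and $v$. At the cost of a factor two, we may restrict to $\prod_{k\notin A}\rho(u_k)/\rho(v_k)\ge1$. Multiply by this ratio and apply (15) to obtain

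$$\operatorname{vol}(\mathcal B_{h,A})\lessapprox\mathbb E\iint|\Delta(z)|^2c(u)\prod_{k\notin A}\rho(u_k)\prod_{k\in A}\chi(u_k,v_k)\,du\,dv_A,\tag{16}$$

with the constraints of $\mathcal F$ retained.

**Step 4: Removing $u_k$ for $k\notin A$.** Bound $c(u)$ by $C(u,t)$, where $t$ is admissible and $t_k\asymp\rho(u_k)$ for $k\notin A$. Choose nodes as in (10) with $w=u$.

For a set $S$, consider the $n\times n$ Cauchy-Vandermonde matrix with rows $((\omega_k-z_i)^{-1})_i$ for $k\in S$, and $(z_i^l)_i$ for $0\le l<n-|S|$. Its determinant is $\pm\Delta(\omega_S)\Delta(z)/\prod_{k\in S,i}(\omega_k-z_i)$. Expanding it gives

$$\Delta_t(u_S)|\Delta(z)|\lesssim\sum_{\iota}\prod_{k\in S}\frac{\prod_i(|u_k-z_i|+t_k)}{|u_k-z_{\iota(k)}|+t_k},$$

where $\iota$ runs over the injections from $S$ to $\{1,\dots,n\}$.

Apply this to both $S_1$ and $S_2$ in (6). The weight $|\Delta(z)|^2c(u)\prod_{k\notin A}\rho(u_k)$ is then at most a bounded sum of products with one factor for each $k$.

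- For $k\notin A$, the factor is $\lesssim1$ or $\lesssim(|u_k-z_{\iota(k)}|+\varepsilon)^{-1}$. Its integral over $u_k$ is $\lessapprox1$.
- For $k\in A\cap(S_1\cup S_2)$, the factor is $\lesssim1/(h\,\tau(u_k)\,d_{\iota(k)}(u_k))$.
- For any other $k\in A$, the factor is $\lesssim1/h$. It satisfies the preceding bound for any choice of $\iota(k)$.

The map $\iota$ is injective on each of $S_1$ and $S_2$, and $|A|=3$. So we can arrange that $\iota$ takes at least two values on $A$. Integrating over $(u_k,v_k)$ for $k\in A$ gives $\lesssim\gamma_{\iota(k)}$. The roots are exchangeable, so (8) follows. ∎

## Appendix B: Derivation of (9)

We use two facts about polynomials.

First, let $f$ have degree at most $e$ in each of $m$ complex variables, and let $\zeta$ be uniform on a polydisc. Then, with the maximum taken over the polydisc,

$$\Pr\{|f(\zeta)|\le s\max|f|\}\lesssim s^{2/e}\log^m(2/s),\qquad0<s\le1.\tag{17}$$

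For one variable, factorization gives the bound $s^{2/e}$. In general, let $M_i$ be the maximum of $|f|$ once $\zeta_1,\dots,\zeta_i$ are fixed. The one-variable bound gives $\Pr\{M_i\le sM_{i-1}\mid\zeta_1,\dots,\zeta_{i-1}\}\lesssim s^{2/e}$. Summing over the dyadic sizes of these ratios proves (17).

Second, we use a theorem of Demailly and Kollár [15, Theorem 0.2(3)]. Suppose that $f$ is holomorphic and $|f|^{-2c'}$ is integrable near a compact set. If holomorphic functions $f_l$ converge to $f$ uniformly near that set, then for every $0<c<c'$, the functions $|f_l|^{-2c}$ converge to $|f|^{-2c}$ in $L^1$ on a neighborhood of it.

Let $R$ and then $R'$ be large constants, depending only on $K$ and $\kappa$. Call $z_i$ *active* at $x$ if $|z_i-x|\le Rh$, and let $m=m(x)$ be the number of active roots. Take $\mathbb D$ large enough to contain all these discs.

The symbol $\mathbb E'$ denotes averaging each active root over its disc, with the other roots fixed. Under each averaging below, the quantities $d_i$ and $\tau$ vary by bounded factors only.

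**Lemma 4.**

(a) If $m\le1$, then $G\lesssim1$. If $m=0$, then $G^2\lesssim\tau^{5/3}$.

(b) Let $m=1$ and $D\ge R$, and let all inactive roots be at distance at least $Dh$ from $x$. If one of them is also averaged over $Dh\le|z-x|\le2Dh$, then $\mathbb E'G^2\lesssim\tau^{5/3}D^{2/3}$.

(c) If $m\ge2$, then $\mathbb E'[G^2+G^3]\lesssim\tau^{5/3}$.

(d) If $|x-x'|\ge R'h$, and the roots active at either point are averaged, then $\mathbb E'[G(x)G(x')]\lesssim(\tau(x)\tau(x'))^{5/6}$.

*Proof.* Translate by $x$ and rescale by $h$. With $\zeta_i=(z_i-x)/h$, put

$$q(\xi)=g_0(\xi)\prod_{\text{active}}(\xi-\zeta_i),\qquad g_0(\xi)=\prod_{\text{inactive}}(1-\xi/\zeta_i),\qquad\ell(u,v)=\int_u^vq.$$

Here $g_0=1+O(1/R)$ on $[-5,5]$. The pair $(u,v)$ ranges over $\mathcal D=\{|u|\le1,\ \kappa/2\le|u-v|\le3\}$, and $\chi=1$ implies $|\ell|\lesssim\tau$.

After changing $\tau$ by a bounded factor, we may regard it as fixed, with

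$$G\lesssim\tau^{-1}\operatorname{area}\{(u,v)\in\mathcal D:|\ell|\le\tau\}.$$

Parts (a)–(c) are trivial unless $\tau$ is small.

Put $V=\max\{|q(u)|,|q(v)|\}$ and $J=|\operatorname{Im}(q(u)\overline{q(v)})|$. Then

$$\operatorname{area}\{|\ell|\le\tau,\ V\ge V_0\}\lesssim\tau/V_0,\qquad\operatorname{area}\{|\ell|\le\tau,\ J\ge J_0\}\lesssim\tau^2/J_0.\tag{18}$$

The first bound holds because a polynomial curve of bounded degree has length $\lesssim\tau$ inside a disc of radius $\tau$. The second follows from the area formula and Bézout's theorem, since $J$ is the Jacobian of $(u,v)\mapsto\ell$.

*(a)* If $m\le1$, then $V\gtrsim1$, and (18) applies. If $m=0$, then $|\ell|\gtrsim1$, so $G=0$ for small $\tau$.

*(b)* Write $q=(\xi-z)(1-\xi/w)g$, where $z$ and $w$ are the averaged roots and $g=1+O(1/D)$ in $C^1$. For an interval $I$ with midpoint $a$ and length $l$, put $e_i(I)=\int_I\xi^ig\big/\int_Ig$. Then

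$$e_1=a+O(1/D),\qquad e_2=a^2+l^2/12+O(1/D),$$

in $C^1$ as functions of $(a,l)$.

Let $\delta$ denote the difference between two such intervals. Since $l\ge\kappa/2$ and $D$ is large, we have $|\delta l|\lesssim|\delta e_2|+|\delta a|$ and $|\delta a|\lesssim|\delta e_1|+|\delta l|/D$. Hence

$$\varrho:=|\delta a|+|\delta l|/D\lesssim|\delta e_1|+|\delta e_2|/D.$$

The event $|\ell|\le\tau$ implies $|z|\le5$ and $|e_2-(z+w)e_1+zw|\lesssim\tau D$. On this event $|z-w|\gtrsim D$, so the pair $(z+w,zw)$ has density $\lesssim D^{-4}$.

If the event holds for both intervals, then $|\delta e_2-(z+w)\delta e_1|\lesssim\tau D$. This forces $\varrho\lesssim|\delta e_1|+\tau$ and confines $z+w$ to an area $\lesssim D^2\min\{1,\tau^2/\varrho^2\}$. Given $z+w$, the product $zw$ is confined to an area $\lesssim\tau^2D^2$. The joint probability is therefore $\lesssim\tau^2(\tau/\varrho)^{5/3}$. The integral of $\varrho^{-5/3}$ over both intervals is $\lesssim D^{2/3}$, which proves (b).

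*(c)* Split $\{|\ell|\le\tau\}$ into dyadic classes on which $J+\tau^2\asymp J_0$ and $V+\tau\asymp V_0$. By (18), a class of area $a$ satisfies $(a/\tau)^2+(a/\tau)^3\lesssim a/(J_0V_0)$. There are $O(\log^2(1/\tau))$ classes. It therefore suffices to prove, for each fixed $(u,v)$, that

$$\mathbb E'\,\frac{\mathbb 1\{|\ell|\le\tau\}}{(J+\tau^2)(V+\tau)}\lesssim\tau^2\log^{C_K}(1/\tau).\tag{19}$$

An affine change of variable with bounded distortion lets us take $u=0$ and $v=1$.

If all active roots are close to $\{0,1\}$, then $q$ is close to $\pm\xi^i(1-\xi)^{m-i}$, and $|\ell|\gtrsim1$. So some active root $z$ is at distance $\gtrsim1$ from both points. By a union bound, we may fix its index. Let $w$ be another active root, and write

$$q=(\xi-z)(\xi-w)g,\qquad\Gamma=|g(0)g(1)|.$$

Since $\max\{|w|,|1-w|\}\ge1/2$, we have $V\gtrsim\Gamma$. With integrals over $[0,1]$, define

$$a_0=zw,\quad a_1=(1-z)(1-w),\quad m_0=\int(1-\xi)g,\quad m_1=\int\xi g,\quad B=\int\xi(1-\xi)g.$$

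Then $y:=\ell+B=a_0m_0+a_1m_1$.

Put $\omega=a_0/a_1$. The map $(z,w)\mapsto(\omega,\ell)$ is at most two-to-one where $a_1y\ne0$. Its real Jacobian is $|\Phi|/|a_1|^2$, where

$$\Phi=\frac{(z-w)^2y^2}{a_1^2}=y^2(\omega-1)^2-2y(\omega+1)(m_0\omega+m_1)+(m_0\omega+m_1)^2.$$

As a quadratic in $\omega$, this has discriminant $-16y^2E$, with $E=m_0m_1-y(m_0+m_1)$. Also, $J=|a_1|^2\,\Gamma\operatorname{dist}(\omega,\mathcal L)$, where the line $\mathcal L$ depends only on $g$.

As polynomials in all the active roots, each of $a_1$, $z-w$, $g(0)g(1)$, $y$ and $E$ has maximum modulus $\gtrsim1$. For the last two, put the other active roots at $0$ and take $(z,w)=(0,0)$ and $(0,1)$, respectively. By (17), for a large constant $C$, all five have modulus at least $\tau^C$ outside an event of probability $\lesssim\tau^5$. That event contributes $\lesssim\tau^2$ to (19), and we discard it.

Now $|a_1|$, $|\Phi|$ and $J+\tau^2$ each take $O(\log(1/\tau))$ dyadic sizes. Fix $g$, $\ell$ and these sizes, which we call $a_*$, $\Phi_*$ and $J_*$. Factoring the quadratic shows that $\omega$ lies in two discs of radius $\lesssim\Phi_*/(|y||E|^{1/2})$. It also lies in a strip of width $\lesssim J_*/(a_*^2\Gamma)$.

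Multiply the resulting area by the inverse Jacobian $a_*^2/\Phi_*$ and by $1/(J_*\Gamma)$. Up to logarithms, the remaining part of (19) is at most

$$\int_{|\ell|\lesssim\tau}\mathbb E_g\Big[\frac{\mathbb 1\{\Gamma,|y|,|E|\ge\tau^C\}}{\Gamma^2\,|y|\,|E|^{1/2}}\Big]\,d^2\ell.\tag{20}$$

Here $\mathbb E_g$ averages the other $m-2$ active roots. For fixed $\ell$, the polynomials $y=B+\ell$ and $E$ have degree at most one and two, respectively, in each of these roots.

We have $\Gamma\asymp\prod_i\operatorname{dist}(\zeta_i,\{0,1\})$. On $\{\Gamma\ge\tau^C\}$, the measure $\Gamma^{-2}d\zeta$ is thus dominated by a sum of $O(\log^m(1/\tau))$ uniform probability measures on polydiscs centered in $\{0,1\}^{m-2}$.

At each center, $g=\pm\xi^i(1-\xi)^{i'}g_0$. For $\ell=0$,

$$y=\int\xi(1-\xi)g,\qquad E=\int g\int\xi^2g-\Big(\int\xi g\Big)^2.$$

Both are nonzero when $g_0=1$, because $g$ then has constant sign. So both have modulus $\gtrsim1$ at every center when $R$ is large and $\tau$ is small.

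By (17), the truncated means of $|y|^{-2}$ and $|E|^{-1}$ on each polydisc are at most powers of $\log(1/\tau)$. The Cauchy-Schwarz inequality now bounds (20) by $\tau^2\log^{C_K}(1/\tau)$. This proves (19).

*(d)* Fix a pair in $\mathcal D$ at each of $x$ and $x'$, with integrals $\ell$ and $\ell'$. In $\ell$, normalize the factor of each root active at $x'$ as

$$\frac{x+h\xi-z_i}{x-x'}=1+\frac{h(\xi-\zeta_i')}{x-x'},\qquad\zeta'_i=\frac{z_i-x'}h.$$

Do the same in $\ell'$ with $x$ and $x'$ exchanged. This changes $\ell$ and $\ell'$ by bounded factors.

The product $\ell\ell'$ is now a polynomial in the rescaled active roots. It differs by $O(1/R')$ from a polynomial $f$ of degree at most one in each variable. The coefficients of $f$ are bounded, and its top coefficient has modulus $\gtrsim1$.

These polynomials $f$ lie in a compact family, and (17) makes $|f|^{-2c'}$ locally integrable for every $c'<1$. Apply the Demailly-Kollár theorem with $c=11/12$. By compactness, $\mathbb E'|\ell\ell'|^{-11/6}\lesssim1$ once $R'$ is large.

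By Markov's inequality, the event $\{|\ell|\lesssim\tau(x),\ |\ell'|\lesssim\tau(x')\}$ has probability $\lesssim(\tau(x)\tau(x'))^{11/6}$. Integrating over $\mathcal D\times\mathcal D$ and dividing by $\tau(x)\tau(x')$ proves (d). ∎

**Summation.** We have $\sum_xh/d_i(x)\lessapprox1$, so $\gamma_i\lessapprox\max_xG(x)$. By Lemma 4(a), this maximum is either bounded or attained at a point with $m\ge2$. For $|x-x'|<R'h$, use $2G(x)G(x')\le G(x)^2+G(x')^2$. It follows that

$$\gamma_1\gamma_2\gamma_i\lessapprox\sum_{x:\,m(x)\ge2}G(x)^3+\sum_x\frac{h^2G(x)^2}{d_1(x)d_2(x)}+\sum_{|x-x'|\ge R'h}\frac{h^2G(x)G(x')}{d_1(x)d_2(x')}.\tag{21}$$

We use $\tau\le(\varepsilon/h)\prod_id_i^{-1}$. The integral of $d_i^{-5/3}$ is $\lesssim1$ over $\mathbb D$, and is $\lesssim r^{1/3}$ over a disc of radius $r$ about $x$. For a fixed $x$ in the first two sums, Lemma 4 gives the following expectations, in units of $(\varepsilon/h)^{5/3}$.

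- The case $m\ge2$ contributes $\lesssim(h^{1/3})^2=h^{2/3}$.
- In the case $m=1$, let the nearest inactive root be at distance between $Dh$ and $2Dh$. Then $d_1d_2\gtrsim h^2D$. Each of the $\lessapprox1$ dyadic values of $D$ contributes $\lesssim D^{-1}D^{2/3}h^{1/3}(Dh)^{1/3}=h^{2/3}$.
- The case $m=0$ contributes $\lesssim\big(h\int_{\mathbb D}d_1^{-8/3}\big)^2\lesssim h^{2/3}$.

There are $O(1/h)$ grid points. So the first two sums have expectation $\lessapprox(\varepsilon/h)^{5/3}h^{-1/3}$.

For the last sum, scaling gives

$$\int_{\mathbb D}d_i(x)^{-11/6}d_i(x')^{-5/6}\,d^2z_i\lesssim|x-x'|^{-2/3},\qquad\int_{\mathbb D}d_i(x)^{-5/6}d_i(x')^{-5/6}\,d^2z_i\lesssim1.$$

By Lemma 4(d), its expectation is therefore

$$\lesssim(\varepsilon/h)^{5/3}\sum_{x\ne x'}h^2|x-x'|^{-4/3}\lesssim(\varepsilon/h)^{5/3}h^{-1/3}.$$

Since $(\varepsilon/h)^{5/3}h^{-1/3}=\varepsilon^{5/3}h^{-2}$, this proves (9). ∎
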